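# Exact State Abstractions of a Transformer Keep Every Dimension or Rerun the Model

Claude

*Autonomous unpublished manuscript*

## Abstract

An abstraction of a neural network should be smaller than the network's state, and the map that extracts it should not do the network's work. We prove that no exact abstraction of a deep nondegenerate pre-norm softmax Transformer meets both requirements. Extractors are programs in which all semialgebraic operations are free and only transcendental calls are charged. High-level updates and readouts are unrestricted.

Suppose that $L$ standard multi-head blocks remain and that the weights satisfy explicit rank conditions. If an extractor determines one logit contrast while discarding even one dimension of the residual stream, then every activation of the next $L-2$ blocks can be recovered locally, at no further cost, from the extractor's intermediate values. Grouped-query attention changes only the constant 2. We compute the exact cost of those activations. Minimum state size therefore has a threshold: it equals the full dimension until the budget nearly pays for a forward pass, and it equals one once the budget does. The result holds on every open domain and on every smooth semialgebraic domain not contained in a fixed null set. Below the threshold, each fixed compressing architecture built from semialgebraic operations, exponentials and logarithms has a positive error floor.

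## 1 Introduction

Mechanistic explanations replace a network's internal state by a few variables that account for its later behavior (Geiger et al., 2025). Their value depends on how those variables are obtained. With unrestricted alignment maps, causal abstraction can match a network to any algorithm (Sutter et al., 2025). An extractor that simply finishes the forward pass reduces the state to one number and explains nothing. This raises a quantitative question: how much computation must an extractor perform to save a given amount of state?

Anonymous (2026) formulates the search for *executable* abstractions, whose retained variables determine their own successors and a specified response. That work selects variables from a finite library and forbids them, by syntax, to invoke the remaining model. For a decoder, it gives a small exact state at the final normalization and leaves the earlier attention and feed-forward transitions untreated. Its minima and impossibility certificates refer to the declared library. A failed search thus leaves open whether better features would have succeeded.

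We settle this question for nondegenerate Transformers and for all libraries of semialgebraic or elementary features at once. Two exact abstractions always exist: keep the whole state, or compute the output. One might expect a gradual tradeoff between them. We show that there is none outside a window of a few blocks. Discarding the first dimension costs almost as much as discarding all but one, and the extractor must spend that cost on the model's own activations.

Dimension counting cannot give this conclusion. Bounds through a predictive quotient (Zhang & Xu, 2026) require only one coordinate when the response is a scalar. Injectivity on prompts (Nikolaou et al., 2025) concerns what the state contains, whereas we ask what may be removed. Saha et al. (2026) prove worst-case lower bounds for evaluating Transformers, including for circuits with exponentials and logarithms. Our bound holds for each nondegenerate weight setting, and the charged program need not compute the output.

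The tools have a long history. Grigoriev et al. (1995) count nonrational operations by Galois theory. The algebraic relations among exponentials are described by Ostrowski (1946), Kolchin (1968), Ax (1971), Rosenlicht (1976) and Risch (1979). Separating neurons by their complex poles follows Fefferman (1994). Transcendence has also been applied to attention by Li & Wu (2025) and Marcotte & Bruna (2026). The new step is to show that a single exponential omitted by the extractor spreads through the network and eventually makes every direction of the state necessary.

There are three contributions. **First,** every exact compressing extractor contains the forward pass, apart from a few final blocks (Theorem 3). **Second,** we compute the cost of that pass, which determines the minimum state size at every budget outside this window (Theorem 4). **Third,** below the threshold, no choice of coefficients drives the error of a fixed compressing architecture to zero (Theorem 6).

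## 2 The extraction problem

### 2.1 Fixed computation

Fix $T\ge2$ tokens, width $d\ge2$, and $\epsilon>0$. Put
$$N(y)=y/\sqrt{\epsilon+|y|^2}.$$
This is RMS normalization with its gains and the factor $\sqrt d$ absorbed into the weights. Layer normalization has the same form on the mean-zero subspace.

The state at the chosen boundary is $x=(x_1,\dots,x_T)\in\mathbb R^{Td}$. It passes through $L$ blocks, each with its own real weights. A block consists of an attention sublayer followed by a feed-forward sublayer. When discussing one sublayer, we write $x$ for its input, $y$ for its output, and $z_i=N(x_i)$.

Attention with $H\ge1$ heads is
$$y_i=x_i+b+\sum_{h=1}^H\sum_{j\le i}p^h_{ij}M_hz_j,\qquad p^h_{ij}=\frac{e^{S^h_{ij}}}{\sum_{k\le i}e^{S^h_{ik}}}. \tag{1}$$
The score $S^h_{ij}$ is $z_i^{\mathsf T}B^h_{ij}z_j$ plus an affine function of $(z_i,z_j)$. Rotary and additive position encodings are included.

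The feed-forward sublayer is
$$y_i=x_i+b+\sum_{j=1}^m w_j\,\beta_j(z_i)\,\sigma(\varphi_j(z_i)),\qquad \varphi_j(z)=P(a_j\cdot z+a_{j0}). \tag{2}$$
Here $\sigma(t)=1/(1+e^{-t})$, the $\beta_j$ are polynomials, and $P$ is a nonconstant polynomial. The choice $P(t)=t$ covers SwiGLU, SiLU, sigmoid and tanh. A cubic $P$ covers the tanh form of GELU.

The *exponents* of token $i$ are $\varphi^h_{ij}=S^h_{ij}-S^h_{ii}$ for $j<i$ in (1), and $\varphi_j(z_i)$ in (2). Their exponentials are its *gates*. The response is one logit contrast at the last position,
$$r=c\cdot N(x_T^{\rm final}).$$

**Definition 1 (Nondegenerate decoder).** The decoder is nondegenerate with index $q$, where $1\le q\le L$, if the following hold.

- **(A1)** In every block, each $M_h$ is nonzero, and $B^1_{ij},\dots,B^H_{ij}$ are linearly independent for each $j<i$.
- **(A2)** In every block, the $a_j$ are pairwise linearly independent and span $\mathbb R^d$, and each $w_j$ and $\beta_j$ is nonzero. In the last block, $c$ and $w_j$ are linearly independent for each $j$.
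- **(A3)** The matrices $M_h$ of the last $q$ blocks have zero common kernel.

These are rank tests on the weights. In the usual parametrization with $m\ge d\ge H$, almost all weights satisfy (A1) and (A2). Generic multi-head attention has $q=1$. Generic grouped-query attention with total value width $d_V$ has $q=\lceil d/d_V\rceil$. We assume nondegeneracy throughout and put
$$L_*=\max\{0,\,L-q-1\}.$$

A *domain* $X\subseteq\mathbb R^{Td}$ is a connected semialgebraic real-analytic submanifold of dimension $\nu\ge1$. Examples are an open ball and a small disc spanned by two steering directions. A *patch* is an open part of $X$ that is an analytic graph over a ball in $\nu$ of the coordinates. We call those coordinates $u$. The other coordinates are algebraic functions of $u$.

### 2.2 Extraction programs and their cost

A *program* is a finite sequence of instructions, all defined throughout $X$. Its *trace* starts with $x$, and each instruction appends values to it.

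- A *free instruction* appends any semialgebraic function of the trace. Arbitrary real coefficients and discontinuities are allowed.
- A *call* takes a trace value $v$ and a function $f$ that is analytic on an open interval and satisfies a nontrivial polynomial differential equation of order $e\ge1$. It appends $f(v),\dots,f^{(e-1)}(v)$ and costs $e$.

The *extractor* $\alpha$ is a specified subtuple of the trace, and its cost is the total cost of the calls. Polynomials, norms, sorting, top-$k$ selection, decision trees and ReLU networks of any size are free. The functions $\exp$, $\log$, $\sin$, $\tanh$ and SiLU cost one. The functions erf and softplus cost at most two.

**Definition 2 (Sufficient and compressing extractors).** An extractor is *sufficient* if $r=o\circ\alpha$ on $X$ for some map $o$, with no regularity required of $o$. It *compresses* if, on some patch, it is analytic and its differential has rank less than $\nu$ throughout.

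Every executable abstraction gives a sufficient extractor at each boundary: take $o$ to be the composition of the remaining updates and the readout. An extractor with fewer than $\nu$ coordinates compresses, by Lemma 14. So does an overcomplete code with fewer than $\nu$ nonzero entries at each state.

Let $\kappa_\ell(X)$ be the transcendence degree of the gates of the first $\ell$ blocks, as functions on $X$, over the field generated by $\mathbb R$ and the coordinates. By analyticity it can be computed on any patch.

## 3 Minimum state at a given extraction cost

**Theorem 3 (Compression requires the forward pass).** *There is a Lebesgue-null set $\mathcal N\subset\mathbb R^{Td}$, depending only on the decoder, such that the following holds for every domain $X\not\subseteq\mathcal N$.*

*If an extractor is sufficient and compresses, then on some patch every gate and residual coordinate of the first $L_*$ blocks is a semialgebraic function of its trace. Its cost is at least $\kappa_{L_*}(X)$.*

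*Conversely, on some patch the first $\ell$ blocks can be evaluated at cost $\kappa_\ell(X)$.*

The theorem applies to every open domain, however small. For almost every base state, it also applies to every steering disc through that state.

The conclusion concerns the functions that a program computes, however the program is written. In particular, consider an invertible alignment map given by a program. If the response is determined by all but one of its $\nu$ latent coordinates, then the map contains the first $L_*$ blocks.

**Theorem 4 (The threshold).** *Let $P(t)=t$, and let $\varrho_\ell$ be the dimension over $\mathbb Q$ of the rational span of the vectors $a_j$ in block $\ell$.*

*(a) If $X$ is open, then*
$$\kappa_\ell(X)=\sum_{t=1}^{\ell}\left[H\binom T2+T\varrho_t\right]. \tag{3}$$
*The least number $d_{\min}(k)$ of coordinates of a sufficient extractor of cost at most $k$ satisfies*
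$$d_{\min}(k)=\begin{cases}Td,&k<\kappa_{L_*}(X),\\ 1,&k\ge\kappa_L(X).\end{cases} \tag{4}$$
*Moreover, $d_{\min}(0)=Td$ for every $L\ge q$.*

*(b) For every domain $X\not\subseteq\mathcal N$,*
$$\kappa_\ell(X)\ge\sum_{t=3}^{\ell}\big[H(T-1)+\varrho_t\big].$$
*If only the last token varies on $X$, the same sum taken from $t=1$ is an upper bound.*

Always $d\le\varrho_\ell\le m$. For floating-point weights $\varrho_\ell=d$, and the two budgets in (4) have ratio $L_*/L$. With $L=32$ and $q=1$, removing one of the $Td$ coordinates costs at least $15/16$ of the full forward pass.

The last assertion of (a) addresses the case left open by Anonymous (2026). At the final normalization, a linear projection and one squared norm determine the response. When $q=1$, no semialgebraic library saves a single dimension even one block earlier.

Some hypothesis on the weights is necessary. If all weights read and write within a subspace of codimension at least two, then the projections onto it and the squared norms of the complementary parts form a smaller closed state of cost zero.

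## 4 Why partial evaluation cannot compress

A compressing extractor is constant along a nonzero vector field $D$, obtained from its Jacobian by linear algebra. Sufficiency gives $Dr=0$. The next result shows that any such field already encodes the network.

**Theorem 5 (Directions that preserve the response).** *Let $X\not\subseteq\mathcal N$, and let $D\ne0$ be an analytic vector field on a patch with $Dr=0$. Then every gate of the first $L_*$ blocks is algebraic over the field generated by $\mathbb R$, the coordinates $u$, the coefficients of $D$, and their partial derivatives of all orders.*

The proof makes one forward sweep and one backward sweep. Call a gate *new* if it is transcendental over this field and the preceding sublayers. A new gate can be rescaled without disturbing any algebraic relation, including $Dr=0$. The rescaling acts like an intervention on the gate's exponent.

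Normalization passes the effect of this intervention to every linear readout of the affected token, which makes the gates of the next sublayer new. Attention then carries newness to the last token. After two blocks, all attention scores of the last token can be varied independently, and $Dr=0$ survives every such variation.

Working backward from the response, these identities force $D$ to preserve every value vector in the last $q$ blocks. Those vectors locally determine the state, so $D=0$. Hence no early gate was new. Appendices A–C give the proof, and Appendix D derives Theorems 3 and 4.

## 5 Extraction at a nonzero tolerance

The absence of an exact solution does not by itself prevent the error from tending to zero as coefficients diverge. We exclude this too.

A *template* is a program whose calls are $\exp$ and $\log$ and whose free instructions may also read a parameter $\lambda$. The parameter ranges over a semialgebraic set $\Theta$, possibly unbounded, and all instructions are defined on $X\times\Theta$.

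**Theorem 6 (Positive error floor).** *Let $X\not\subseteq\mathcal N$. If a template has fewer than $\nu$ output coordinates and cost less than $\kappa_{L_*}(X)$, then*
$$\inf_{\lambda\in\Theta}\ \inf_{o}\ \sup_{x\in X}\big|r(x)-o(\alpha_\lambda(x))\big|>0,$$
*where $o$ ranges over all maps.*

If the error tended to zero, the directions discarded by the extractors would have a limit that preserves $r$ exactly. O-minimality shows that this limit inherits the bound on transcendence degree, which contradicts Theorem 5. Appendix E gives the details.

## 6 Scope and conclusion

The results concern real arithmetic on domains of positive dimension. On a finite set of prompts, a generic linear functional already separates all states. The decoder must have the form (1)–(2), so ReLU or erf-based feed-forward layers and expert routing are not covered. We have not tested the rank conditions on released checkpoints.

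The threshold is located to within $q+1$ blocks, and its position inside that window is left open. The error floor is qualitative and may be very small. It must depend on the template, since on a bounded domain a sufficiently large ReLU network approximates $r$ at cost zero.

Within this setting, enlarging the feature library cannot produce a compact exact abstraction unless the library absorbs nearly the whole remaining model. Compact explanations of such Transformers must accept a positive error or restrict themselves to special sets of states.

## A Exponentials over a differential field

Let $\mathcal M$ be the fraction field of the real-analytic functions on a ball with coordinates $u$, and write $\partial_i=\partial/\partial u_i$. The elements killed by every $\partial_i$ are the real constants.

Call a subfield *closed* if it contains $\mathbb R$, is stable under every $\partial_i$, and is algebraically closed in $\mathcal M$. All algebraic closures below are taken inside $\mathcal M$. The algebraic closure of a stable subfield containing $\mathbb R$ is closed.

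The next lemma is classical (Kolchin, 1968; Rosenlicht, 1976; Risch, 1979). We prove the form that we need.

**Lemma 7.** *Let $K$ be closed, and let $\Lambda\subset K$ be a finite-dimensional $\mathbb Q$-space of analytic functions. Put $\Lambda^0=\{\varphi\in\Lambda:e^\varphi\in K\}$, and let $K'$ be the algebraic closure of $K(e^\varphi:\varphi\in\Lambda)$. Then $\Lambda^0$ is a subspace, $K'$ is closed, and the following hold.*

*(a) If $\varphi_1,\dots,\varphi_n$ is a basis of $\Lambda$ modulo $\Lambda^0$, then the $e^{\varphi_i}$ form a transcendence basis of $K'/K$.*

*(b) Each linear $\mu:\Lambda\to\mathbb Q$ vanishing on $\Lambda^0$ gives a derivation $\theta$ of $K'$ with $\theta K=0$ and $\theta e^\varphi=\mu(\varphi)e^\varphi$. It commutes with every $\partial_i$.*

*(c) If $\psi$ is analytic and $\psi,e^\psi\in K'$, then $\theta\psi=0$.*

*(d) If $\psi$ is analytic and both $\psi$ and $e^\psi$ are algebraic over $\mathbb R(u)$, then $\psi$ is constant.*

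*Proof.* The first two assertions follow from the algebraic closedness of $K$ in $\mathcal M$ and from $\partial_ie^\varphi=(\partial_i\varphi)e^\varphi$.

(a) Suppose there is a relation $\sum f_\varphi e^\varphi=0$ with nonzero $f_\varphi\in K$ and exponents pairwise incongruent modulo $\Lambda^0$. Take a shortest one. It has at least two terms. Divide by one of them, so that this term becomes $1$.

Applying $\partial_i$ gives a shorter relation, so every term $f_\varphi e^\varphi$ is constant. Then $e^\varphi\in K$ for some $\varphi\notin\Lambda^0$, a contradiction. Hence the monomials in the $e^{\varphi_i}$ are linearly independent over $K$. Every $e^\varphi$ has a power equal to an element of $K$ times a Laurent monomial in the $e^{\varphi_i}$, which proves (a).

(b) Prescribe $\theta$ on the transcendence basis and extend it uniquely to $K'$. The last observation gives the formula for every $e^\varphi$. The commutator $[\theta,\partial_i]$ is a derivation that vanishes on $K$ and on the basis, so it is zero.

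(c) Assume $\mu\neq0$, and choose the basis with $\mu(\varphi_1)=1$ and $\mu(\varphi_i)=0$ for $i>1$. Put $t=e^{\varphi_1}$, $E=K(e^{\varphi_2},\dots,e^{\varphi_n})$ and $w=e^\psi$.

Applying $\theta$ to $\partial_iw/w=\partial_i\psi$ shows that $\theta w/w-\theta\psi$ is a real constant $C$. On the one-variable function field $E(t,\psi,w)$ over $E$ we have $\theta=t\,d/dt$, so
$$\frac{dw}{w}-C\,\frac{dt}{t}=d\psi .$$
If $\theta\psi\ne0$, then $\psi$ is transcendental over $E$ and has a pole. There $d\psi$ has a pole of order at least two, whereas the left side has at most simple poles.

(d) Apply the same pole argument to $dw/w=d\psi$, with $t=u_i$ and $E=\mathbb R(u_j:j\ne i)$. It gives $\partial_i\psi=0$ for each $i$. □

## B Sensitivity of individual sublayers

Call a subset of $\mathbb R^{Td}$ *thin* if it lies in a countable union of zero sets of nonzero real-analytic functions on $\mathbb R^{Td}$. Thin sets are null.

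Each sublayer is analytic and differs from the identity by a bounded map, so it is surjective by Brouwer's theorem. Preimages of thin sets under sublayers are therefore thin.

### B.1 Shifting the exponents

A *shift* $\mu$ assigns a rational number $\mu_g$ to each gate $g$ of one sublayer. Let $y(x;s)$ be the output when every exponent $\varphi_g$ is replaced by $\varphi_g+s\mu_g$.

The shift *moves* token $i$ if $\mu_g\neq0$ for some gate of that token. An analytic function $\Psi$ of the output *detects* $\mu$ if $\Psi(y(x;s))\ne\Psi(y(x;0))$ for some real $x$ and $s$. In that case $s\mapsto\Psi(y(x;s))$ is nonconstant for all $x$ outside a thin set.

Dot products of complex vectors are bilinear. We use the formula
$$d\big(a\cdot N(y)\big)=\frac{(\epsilon+y\cdot y)(a\cdot dy)-(a\cdot y)(y\cdot dy)}{(\epsilon+y\cdot y)^{3/2}}. \tag{5}$$

We also use a consequence of (A1). In a combination $\sum n_{hij}\varphi^h_{ij}$, the term bilinear in $z_i$ and $z_j$, for $j<i$, has matrix
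$$\textstyle\sum_hn_{hij}B^h_{ij}. \tag{6}$$
This matrix is nonzero whenever $n_{hij}\neq0$ for some $h$.

**Lemma 8.** *Let $\mu$ move token $i$, and let $a\in\mathbb R^d$ be nonzero.*

*(a) In an attention sublayer, $a\cdot N(y_i)$ detects $\mu$.*

*(b) In a feed-forward sublayer, $a\cdot N\big(y_i+MN(y_i)+b'\big)$ detects $\mu$ for every matrix $M$ and vector $b'$.*

*(c) In a feed-forward sublayer, a polynomial of degree at most two in $N(y_1),\dots,N(y_T)$ detects $\mu$ if it has a nonzero bilinear term between token $i$ and another token.*

*Proof.* (a) Suppose not. Drop the index $i$ from $p^h_{ij}$ and $\mu^h_{ij}$, and set $\mu^h_i=0$. The numerator of (5) vanishes identically at $y=y_i$ with
$$dy=\sum_{h}\sum_{j\le i}p^h_j\Big(\mu^h_j-\sum_kp^h_k\mu^h_k\Big)M_hz_j .$$
After eliminating $p^h_i$, this numerator is a polynomial in the $p^h_j$ with $j<i$, with coefficients algebraic in $x$.

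By (6) and Lemma 7(a,d), the gates of token $i$ are algebraically independent over the algebraic functions of $x$. So are these $p^h_j$, which are equally many and generate the same field. The identity therefore holds for every $x$ and for arbitrary real values of the $p^h_j$.

Choose $h,j$ with $\mu^h_j\ne0$. Set $p^h_j=\tau$ and set all other off-diagonal weights to zero. Then $y_i=y^\circ+\tau v$ and $dy=\mu^h_j\tau(1-\tau)v$, where
$$y^\circ=x_i+b+\sum_{h'}M_{h'}z_i,\qquad v=M_h(z_j-z_i).$$
So $a\cdot N(y^\circ+\tau v)$ is constant in $\tau\in\mathbb R$.

Neither $v$ nor $a\cdot y^\circ$ vanishes identically, so we can fix $x$ with both nonzero. The limits as $\tau\to\pm\infty$ are $\pm a\cdot v/|v|$, which forces the constant to be zero. This contradicts its value at $\tau=0$.

(b) Write $\mu_k$ for the shift of neuron $k$ at token $i$, and fix $j$ with $\mu_j\neq0$. By (A2), the polynomials $\varphi_k/\mu_k$ with $\mu_k\ne0$ are distinct. Outside a thin set, their values at $z_i$ are distinct and $\beta_j(z_i)\ne0$. Fix such an $x$.

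The output $y(s)=y_i(x;s)$ is meromorphic in $s\in\mathbb C$. The poles of a shifted neuron $k$ have real part $-\varphi_k/\mu_k$. Hence, near
$$s_j=(\pi\sqrt{-1}-\varphi_j)/\mu_j,$$
we have
$$y(s)=\gamma(s)\,w_j+y^\circ(s),\qquad \gamma(s)=\beta_j\,\sigma(\varphi_j+s\mu_j), \tag{7}$$
where $\gamma$ has a simple pole and $y^\circ$ is holomorphic.

Let $\Psi$ be the function in (b), and suppose it does not detect $\mu$. Put $\tilde y=y+My/\sqrt{\epsilon+y\cdot y}+b'$. For real $s$,
$$(a\cdot\tilde y)^2=\Psi(y(0))^2\,(\epsilon+\tilde y\cdot\tilde y).$$
Continue this identity toward $s_j$ along a path that avoids the poles of $y$ and the zeros of $\epsilon+y\cdot y$. Since $w_j\cdot w_j>0$, the term $y/\sqrt{\epsilon+y\cdot y}$ stays bounded, and $\tilde y/\gamma\to w_j$. Thus
$$\Psi(y(0))^2=(a\cdot w_j)^2/|w_j|^2 .$$
By continuity and surjectivity, $\Psi^2$ is constant on $\mathbb R^d$. But $\Psi(R\omega)\to a\cdot\omega$ as $R\to\infty$ for every unit vector $\omega$, and $(a\cdot\omega)^2$ is not constant because $d\ge2$.

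(c) Let the bilinear term be $N(y_i)^{\mathsf T}CN(y_j)$ with $C\neq0$, and suppose the polynomial does not detect $\mu$. For $k\neq i$, set $x_k=R\omega_k$ with $|\omega_k|=1$ and let $R\to\infty$. Then $N(y_k(x;s))\to\omega_k$ for every $s$.

Subtracting the limiting identities for $\omega_j$ and $-\omega_j$ shows that $(C\omega_j)\cdot N(y_i(x;s))$ is independent of $s$. Choosing $C\omega_j\ne0$ contradicts (b) with $M=0$ and $b'=0$. □

### B.2 The final readout

**Lemma 9.** *Let $\mu$ be a shift of the last feed-forward sublayer that is nonzero on every gate of token $T$. For inputs outside a thin set, the only $\xi\in\mathbb R^d$ with*
$$\partial_\xi\big[c\cdot N(y_T(x;s))\big]=0\quad\text{for all real }s$$
*is $\xi=0$. Here $\partial_\xi$ differentiates with respect to $x_T$.*

*Proof.* Outside a thin set, (7) holds for every neuron $j$, and $P'(a_j\cdot z_T+a_{j0})\neq0$. Put $v_j=(c\cdot w_j)w_j-|w_j|^2c$, which is nonzero by (A2).

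We first show that $v_j\cdot y^\circ(s_j)\ne0$ outside a thin set. Write $z=z_T$. As a function of the input,
$$y^\circ(s_j)=x_T+F(z)/E(z),$$
where $F$ is entire and $E=\prod_{k\ne j}(1+e^{-\varphi_k-\mu_ks_j})$ is entire and nonzero.

Suppose that $E\,v_j\cdot x_T+v_j\cdot F$ vanished identically. Since $x_T=z\sqrt{\epsilon/(1-z\cdot z)}$, we would have
$$\epsilon E^2\,(v_j\cdot z)^2=(1-z\cdot z)(v_j\cdot F)^2$$
on the real unit ball, and hence on $\mathbb C^d$. The two sides are nonzero and vanish to orders of different parity along $z\cdot z=1$. This proves the claim.

Now let $\xi$ satisfy the hypothesis. The numerator of (5), with $a=c$ and $dy=\partial_\xi y$, is meromorphic in $s$ and vanishes identically. By (7), near $s_j$ it equals
$$\gamma\,(\partial_\xi\gamma)\,(v_j\cdot y^\circ)+O(|s-s_j|^{-2}).$$
If $\partial_\xi\varphi_j\ne0$, then $\partial_\xi\gamma$ has a double pole and this expression has a triple pole. Hence $a_j\cdot dN(x_T)\xi=0$ for every $j$. The $a_j$ span $\mathbb R^d$ and $dN$ is invertible, so $\xi=0$. □

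### B.3 The exceptional set

In an attention sublayer, write $v^h_j=M_hz_j$ and $\bar v^h=\sum_jp^h_{Tj}v^h_j$. Let $V$ map the initial state to the tuple of all vectors $v^h_j$ in the last $q$ blocks.

**Lemma 10.** *For initial states outside a thin set:*

*(a) every sublayer has invertible differential;*

*(b) in every attention sublayer, $I+(\sum_hM_h)\,dN(x_T)$ is invertible, and $v^h_j\ne\bar v^h$ for all $h$ and all $j<T$;*

*(c) the differential of $V$ is injective.*

*Proof.* By analyticity and surjectivity, it suffices to satisfy each condition at one point. Part (a) follows from surjectivity and Sard's theorem.

For (b), note that $dN(x_T)\to0$ as $|x_T|\to\infty$. Also, if $z_k=0$ for $k\ne j$, then $v^h_j-\bar v^h=(1-p^h_{Tj})M_hz_j$, which is nonzero for suitable $z_j$.

For (c), let the superscript $\ell$ range over the last $q$ blocks. By (A3), there are matrices $C^\ell_h$ with $\sum_{\ell,h} C^\ell_hM^\ell_h=I$. Define
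$$G_j(x)=\sum_{\ell,h}C^\ell_hM^\ell_hz^\ell_j ,$$
where $z^\ell_j$ is the normalized input of token $j$ to block $\ell$. The map $G=(G_1,\dots,G_T)$ is a linear function of $V$.

All residual updates are bounded, so $G_j(x)-x_j/|x_j|\to0$ as $|x_j|\to\infty$, uniformly in the other tokens. Take $R$ large and let $\eta\in\mathbb R^{Td}$ satisfy $|\eta|<1/2$. Then $(G_j(x)-\eta_j)\cdot x_j>0$ whenever $|x_j|=R$.

So the linear homotopy from $G-\eta$ to the identity has no zero on the boundary of the product of the $T$ balls of radius $R$. By Brouwer degree, $\eta$ lies in the image of $G$. Sard's theorem now gives a point where $dG$ is invertible. □

Define $\mathcal N$ to be a countable union of zero sets of nonzero analytic functions, chosen so that three things hold for every initial state outside it:

1. The conclusions of Lemma 10 hold.
2. The conclusion of Lemma 9 holds for every shift allowed there.
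3. Whenever a rational combination $\Psi$ of the exponents of one sublayer detects a shift of the preceding sublayer, $s\mapsto\Psi(y(x;s))$ is nonconstant.

There are only countably many conditions, so such a set exists. If $X\not\subseteq\mathcal N$, none of the defining functions vanishes identically on $X$. Since $X$ is connected, Baire's theorem shows that the points outside $\mathcal N$ are dense in every patch.

## C Proof of Theorem 5

Fix a patch of a domain $X\not\subseteq\mathcal N$, and a closed field $K_0$ containing $u$. Number the sublayers $t=1,\dots,2L$.

Let $\Lambda_t$ be the rational span of the exponents of sublayer $t$, viewed as functions on the patch. Let $K_t$ be the algebraic closure of $K_{t-1}(e^\varphi:\varphi\in\Lambda_t)$. By induction, the input and exponents of sublayer $t$ lie in $K_{t-1}$, its output lies in $K_t$, and $K_t$ is closed.

Put $\Lambda^0_t=\{\varphi\in\Lambda_t:e^\varphi\in K_{t-1}\}$. A gate of sublayer $t$ is *new* if its exponent is outside $\Lambda^0_t$. A shift is *available* if it has the form $\mu_g=\mu(\varphi_g)$ for a linear $\mu:\Lambda_t\to\mathbb Q$ vanishing on $\Lambda_t^0$. A token with a new gate is moved by some available shift.

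Let $\theta$ be the derivation of an available shift. Let $\Psi$ be an analytic function of the output, built by rational operations and square roots of positive functions. Then
$$\theta^k\,\Psi(y)=\partial_s^k\,\Psi(y(x;s))\big|_{s=0}\qquad(k\ge0). \tag{8}$$
Indeed, both $\theta$ and $\partial_s$ kill the input, multiply gate $g$ by $\mu_g$, and obey the same rules for these operations.

### C.1 The forward sweep

**Lemma 11.** *Let such a function $\Psi$ detect an available shift of sublayer $t$. Suppose that $\Psi$ is a rational combination of the exponents of sublayer $t+1$, or that $X$ is open. Then $e^\Psi\notin K_t$.*

*Proof.* At some point of the patch, $\Psi(y(x;s))$ is nonconstant in $s$. In the first case this follows from the choice of $\mathcal N$. In the second it holds because an open set is not thin. By (8) and analyticity in $s$, we have $\theta^k\Psi\neq0$ for some $k\ge1$, and so $\theta\Psi\ne0$. Apply Lemma 7(c). □

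**Lemma 12.** *Suppose that block $\ell$ has a new gate. In every later block, some attention gate of token $T$ and all its feed-forward gates are new. In every block after $\ell+1$, the attention exponents of token $T$ are linearly independent modulo the corresponding $\Lambda^0_t$.*

*Proof.* Lemma 11 gives three rules.

1. If token $i$ has a new attention gate, then all its feed-forward gates in that block are new. Indeed, by Lemma 8(a) each $a_j\cdot N(y_i)$ detects an available shift, and hence so does $P(a_j\cdot N(y_i)+a_{j0})$.
2. If token $i<T$ has a new feed-forward gate, then the gate with exponent $\varphi^1_{Ti}$ in the next block is new. This follows from Lemma 8(c) and (6).
3. If token $T$ has a new feed-forward gate, then no nontrivial rational combination of its attention exponents in the next block lies in $\Lambda_t^0$. This also follows from Lemma 8(c) and (6).

By rule 1, block $\ell$ has a new feed-forward gate. By rule 2 or 3, token $T$ has a new attention gate in block $\ell+1$. Now alternate rules 1 and 3. □

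### C.2 The backward sweep

**Lemma 13.** *Suppose that all feed-forward gates of token $T$ in block $L$ are new. Suppose also that, in each of the last $q$ blocks, its attention exponents are linearly independent modulo $\Lambda^0_t$. Then every analytic vector field $D$ with coefficients in $K_0$ and $Dr=0$ is zero.*

*Proof.* Every derivation $\theta$ constructed above kills the coefficients of $D$, and so commutes with $D$.

*The last feed-forward sublayer.* The exponents of token $T$ are finitely many nonzero vectors in $\Lambda_{2L}/\Lambda^0_{2L}$, so some available shift is nonzero on all of them. For its derivation, $D\theta^kr=\theta^kDr=0$ for every $k$.

By (8) and analyticity in $s$, the vector $\xi=Dx_T$ satisfies the hypothesis of Lemma 9 at each point of the patch. Hence $Dx_T=0$ on a dense set, and therefore everywhere.

*An attention sublayer in the last $q$ blocks.* Suppose $Dy_T=0$. Fix a head $h$, and abbreviate $p_j=p^h_{Tj}$, $v_j=v^h_j$ and $\bar v=\bar v^h$. For $j<T$, the independence hypothesis gives an available shift equal to $1$ on $\varphi^h_{Tj}$ and to $0$ on the other exponents of token $T$. Direct differentiation gives
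$$\theta y_T=p_j(v_j-\bar v),\qquad \theta^2y_T=(1-2p_j)\,\theta y_T .$$
The field $D$ kills both vectors, and $\theta y_T\neq0$ by Lemma 10(b). Therefore $Dp_j=0$ and $D(v_j-\bar v)=0$ for $j<T$. The identities $\sum_jp_j=1$ and $\sum_jp_j(v_j-\bar v)=0$ extend this to $j=T$.

Thus $Dv^h_j=D\bar v^h=M_h\,dN(x_T)\,Dx_T$ for all $h$ and $j$. Since $y_T=x_T+b+\sum_h\bar v^h$,
$$0=Dy_T=\Big(I+\sum_hM_h\,dN(x_T)\Big)Dx_T .$$
Lemma 10(b) gives $Dx_T=0$, and hence $Dv^h_j=0$ for all $h$ and $j$.

*An earlier feed-forward sublayer.* It acts on each token separately, so $Dy_T=0$ implies $Dx_T=0$ by Lemma 10(a).

Applying these steps backward through the last $q$ blocks gives $DV=0$. By Lemma 10(c), $D$ kills the initial state, and so $D=0$. □

*Proof of Theorem 5.* Take $K_0$ to be the algebraic closure of the field in the statement. If a block $\ell\le L-q-1$ had a new gate, Lemma 12 would supply the hypotheses of Lemma 13, and $D$ would vanish. So no such gate is new, and $K_{2L_*}=K_0$. □

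## D Programs and their cost

### D.1 The field generated by a trace

**Lemma 14.** *For a program of cost $k$, every patch contains a smaller patch on which the trace is analytic and the following holds. The algebraic closure $K$ of $\mathbb R(\text{trace})$ is closed and has transcendence degree at most $k$ over $\mathbb R(u)$.*

*Proof.* We use induction on the instructions. The initial trace $x$ contains $u$ and is algebraic over $\mathbb R(u)$.

Consider a free instruction $g(v)$, where $v$ is the current trace. The domain of $g$ has a finite partition into semialgebraic analytic submanifolds on which $g$ is analytic (Bochnak et al., 1998). The graph of $g$ is defined by finitely many polynomials $Q$. At each $v$, one of them specializes to a nonzero polynomial $Q(v,\cdot)$ that vanishes at $g(v)$, since otherwise the graph would contain a vertical interval. Refine the partition so that one $Q$ works on each part.

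Shrink the patch until each polynomial defining the partition has constant sign along the trace. The trace then stays in one part. So $g(v)$ is analytic and algebraic over the current field, and $K$ does not grow.

Now consider a call to $f$ of order $e$. Take the least $e'\le e$ such that $f^{(e')}$ is algebraic over $\mathbb R(s,f,\dots,f^{(e'-1)})$, where $s$ is the argument of $f$. Differentiating shows that all derivatives of $f$ are algebraic over that field.

If the argument $v$ is constant, the call appends constants. Otherwise, composition with $v$ is injective on analytic functions and preserves these algebraic dependences. The call therefore adds at most $e$ to the transcendence degree. The chain rule shows that the new field is closed. □

We need one more elementary fact. An analytic function that is algebraic over $\mathbb R(v)$ equals a semialgebraic function of $v$ on a smaller patch. To see this, clear denominators in its minimal polynomial and work near a point where the leading coefficient and discriminant are nonzero. There the function is the $j$-th real root, for a fixed $j$.

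### D.2 Proof of Theorem 3

Apply Lemma 14 inside a patch where $\alpha$ has rank less than $\nu$. The Jacobian of $\alpha$ has entries in $K$. Cramer's rule gives a nonzero analytic vector field $D$ with coefficients in $K$ and $D\alpha=0$. The extractor is constant on the integral curves of $D$, and hence so is $r=o\circ\alpha$. Thus $Dr=0$.

By Theorem 5, $K$ contains all gates of the first $L_*$ blocks, and therefore all their residual coordinates. On a smaller patch these are semialgebraic functions of the trace. Comparing transcendence degrees gives $k\ge\kappa_{L_*}(X)$.

For the converse, evaluate the gates in order. Call $\exp$ only when a gate is transcendental over the coordinates and the earlier gates. This uses $\kappa_\ell(X)$ calls, and every other step is free on a smaller patch. □

### D.3 Proof of Theorem 4

Use the tower of Appendix C with $K_0$ equal to the algebraic closure of $\mathbb R(u)$. By Lemma 7(a),
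$$\kappa_\ell(X)=\sum_{t\le2\ell}\dim_{\mathbb Q}\Lambda_t/\Lambda^0_t. \tag{9}$$

**(a)** We prove the following claim by induction on $t$.

> A rational combination of the exponents of sublayer $t$ lies in $\Lambda^0_t$ only if it is constant as a polynomial in the normalized inputs.

Given the claim, the dimensions in (9) are $H\binom T2$ for attention and $T\varrho_\ell$ for the feed-forward sublayer. This proves (3). The claim for a sublayer also provides, for each token that has gates there, an available shift that moves this token alone.

*Attention.* By (6), a nontrivial combination has a nonzero bilinear term between two tokens. In block 1, it is outside $\Lambda^0_t$ by Lemma 7(d). In later blocks, use the induction hypothesis with Lemmas 8(c) and 11.

*Feed-forward, in block $\ell$.* Let $x$ and $y$ be the input and output of the block's attention sublayer. Suppose that
$$\psi=\sum_iA_i\cdot N(y_i)+\text{const}$$
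lies in $\Lambda^0_{2\ell}$. If $A_i\neq0$ for some $i\ge2$, take an available attention shift that moves only token $i$. Lemmas 8(a) and 11 give a contradiction. Hence
$$\psi=A_1\cdot N\Big(x_1+b+\sum_hM_hN(x_1)\Big)+\text{const},$$
which lies in $K_{2\ell-2}$.

We know that $e^\psi\in K_{2\ell-1}$. Lemma 7(a), applied to $\Lambda_{2\ell-1}+\mathbb Q\psi$ over $K_{2\ell-2}$, therefore gives $\varphi\in\Lambda_{2\ell-1}$ with
$$e^{\psi+\varphi}\in K_{2\ell-2}.$$
If $\varphi\neq0$, it has a nonzero bilinear term involving a token $i\ge2$, and $\psi$ does not depend on that token.

- Suppose $\ell=1$. By Lemma 7(d), $\psi+\varphi$ is constant. So $\varphi=0$ and $\psi$ is constant. Letting $x_1$ tend to infinity along rays gives $A_1=0$.
- Suppose $\ell\ge2$. If $\varphi\neq0$, take an available shift of sublayer $2\ell-2$ that moves only token $i$. By Lemma 8(c), $\psi+\varphi$ detects it, contradicting Lemma 11. So $\varphi=0$. Lemmas 8(b) and 11, with a shift that moves token 1, then give $A_1=0$.

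This proves the claim.

An extractor with fewer than $Td$ coordinates compresses, and the identity is sufficient at cost zero. So Theorem 3 gives the first line of (4).

For the second line, compute each attention gate by one call. In each feed-forward sublayer, choose a rational basis of the span of the $a_j$, and compute $e^{a\cdot z_i}$ for each basis vector $a$ and token $i$. Every gate is a constant times a product of rational powers of these values. This computes $r$ on all of $X$ at cost $\kappa_L(X)$. One coordinate is needed because $r$ is nonconstant, by surjectivity and analyticity.

Finally, the claim gives the hypotheses of Lemma 13 for every $L\ge q$. A sufficient compressing extractor of cost zero would yield a nonzero $D$ with coefficients in $K_0$ and $Dr=0$. Hence $d_{\min}(0)=Td$.

**(b)** Suppose that block 1 had no new gate. By Lemma 7(d), its feed-forward exponents would be constant on the patch. Since the $a_j$ span $\mathbb R^d$, the output of the first attention sublayer would be constant. This contradicts Lemma 10(a), because $\nu\ge1$.

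So Lemma 12 applies to block 1. In every block $t\ge3$, attention contributes at least $H(T-1)$ to (9). By Lemmas 8(a) and 11, a combination of token $T$'s feed-forward exponents with nonzero linear part is outside $\Lambda^0_{2t}$. That sublayer therefore contributes at least $\varrho_t$.

If only token $T$ varies, causality makes all gates of the other tokens constant. The evaluation used in (a) then gives the upper bound. □

## E Proof of Theorem 6

Restrict to a patch. All functions involved are definable, with real parameters, in the real exponential field. This structure is o-minimal (Wilkie, 1996) and has analytic cell decomposition (van den Dries & Miller, 1994). We also use definable choice and the existence, in $[-\infty,\infty]$, of one-sided limits of definable functions (van den Dries, 1998).

Let $k<\kappa_{L_*}(X)$ be the cost, and suppose that the infimum is zero. By definable choice, there is a definable curve $\lambda(\tau)$, $0<\tau<1$, such that
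$$\alpha_{\lambda(\tau)}(u)=\alpha_{\lambda(\tau)}(u')\ \Longrightarrow\ |r(u)-r(u')|\le\tau. \tag{10}$$

Call a set $U\times(0,\tau_0)$, with $U$ a ball, a *slab*. In any finite definable partition of a slab, some part contains a smaller slab. This follows from cell decomposition with $\tau$ as the last variable.

*A family of discarded directions.* Every shrinking step in Lemma 14 uses a finite definable partition. So on some slab, $\lambda$ and the trace are analytic, and the trace together with all its $u$-derivatives has transcendence degree at most $k$ over $\mathbb R(u,\lambda(\tau))$.

On a smaller slab, Cramer's rule gives a nowhere zero vector $\xi(u,\tau)$ in the kernel of the $u$-Jacobian of $\alpha$, with entries in this field. Shrink again and divide by an entry of largest modulus. Then one entry of $\xi$ equals $1$, and all entries lie in $[-1,1]$. The limit
$$\xi^0(u)=\lim_{\tau\to0}\xi(u,\tau)$$
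is nonzero and definable. It is analytic after shrinking $U$.

*Convergence of derivatives.* We claim that any finite set of $u$-derivatives of $\xi$ converges uniformly, on a smaller ball, to the corresponding derivatives of $\xi^0$.

Let $g$ be a derivative of one entry, possibly of order zero. On a smaller slab, $\partial_\tau g$ has constant sign, and the pointwise limit of $g$ is either continuous and finite or identically $+\infty$ or $-\infty$. By Dini's theorem, the convergence is uniform on compact subsets.

Now use induction on the order. If $g$ converges uniformly to a finite limit $g^0$, the mean value theorem excludes an infinite limit for $\partial_ig$. The uniform limit of $\partial_ig$ is then $\partial_ig^0$. This proves the claim.

*The limit preserves the response.* Shrink $U$ so that $\xi\to\xi^0$ uniformly, and suppose that $\xi^0\cdot\nabla r\ne0$ at a point $u_0$. On a ball around $u_0$, and for all small $\tau$, the quantity $\xi\cdot\nabla r$ has a fixed sign and modulus at least some $\delta>0$.

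Since $\xi$ is bounded, its integral curve from $u_0$ stays in this ball for a time $s_0>0$ independent of $\tau$. The extractor is constant on that curve, while $r$ changes by at least $\delta s_0$. This contradicts (10) for small $\tau$. Hence $\xi^0\cdot\nabla r=0$.

*The contradiction.* By Theorem 5, among the entries of $\xi^0$ and their derivatives there are $k+1$ functions $g^0_1,\dots,g^0_{k+1}$ that are algebraically independent over $\mathbb R(u)$. The corresponding derivatives $g_1,\dots,g_{k+1}$ of $\xi$ are algebraically dependent over $\mathbb R(u,\lambda(\tau))$. They therefore satisfy
$$Q_\tau(u,g_1,\dots,g_{k+1})=0,$$
where $Q_\tau$ is a polynomial of degree bounded independently of $\tau$.

The coefficients of $Q_\tau$ are definable analytic functions of $\tau$, not all zero, so $Q_\tau\ne0$ for all small $\tau$. Normalize the coefficient vector to length one and pass to a convergent subsequence as $\tau\to0$. The limit is a nonzero polynomial relation among $u,g^0_1,\dots,g^0_{k+1}$ on a ball. This contradicts their algebraic independence. □
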